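# A short convergence proof of the augmented algorithm for fully complex-valued neural networks with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Xu, Zhang and Mandic for the augmented gradient algorithm. Suppose that the weights remain bounded and that the neuron inputs remain in a disc on which the activation functions are analytic with bounded second derivatives, as the original proof also requires. Then the gradient tends to zero for every positive learning rate below a threshold. The weights converge if, in addition, they lie in a compact set with at most countably many stationary points. The proof carries a Taylor remainder forward through the network, and needs no complex mean value theorem, Lipschitz estimate for the gradient, or theorem on cluster sets. Examples clarify the role of the hypotheses.

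*Keywords:* Complex-valued neural networks; Augmented algorithm; Wirtinger calculus; Taylor remainder; Convergence

## 1. Introduction

Complex-valued neural networks (CVNNs) are natural models for signals that carry both amplitude and phase (Hirose, 2012). Fully complex networks use analytic activation functions (Kim & Adali, 2003), and augmented networks also receive the conjugate of the input, which suits them to noncircular signals (Mandic & Goh, 2009). Common activation functions, such as the complex hyperbolic tangent, have poles. The training error is therefore smooth on only a part of the weight space, and that part need not be convex.

Convergence of gradient training has been proved for real-valued networks (Wu, Feng, Li, & Xu, 2005), split-complex networks (Zhang, Zhang, & Wu, 2009) and fully complex networks with Schwarz symmetry (Zhang, Liu, Xu, & Zhang, 2014). Xu, Zhang, and Mandic (2015, Theorem 4.4) treated the augmented algorithm without that symmetry. Their proof combines a complex mean value theorem, a long Lipschitz estimate for the gradient, and a lemma on sequences adapted from Ortega and Rheinboldt (1970). Related results were obtained by Xu, Dong, and Zhang (2017), whose proof we have not been able to consult.

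The shortest alternative known to us is the textbook one. It bounds the Lipschitz constant of the gradient on a convex set, integrates to obtain a descent inequality (Nesterov, 2004), and invokes the connectedness theorem of Ostrowski (1973). It needs the error to be smooth on the segments between iterates, which the hypotheses here do not guarantee. Alpay and Battaglia (2026) take a global descent inequality as an assumption in their study of complex stochastic gradient descent. Łojasiewicz-type inequalities can dispense with counting stationary points (Absil, Mahony, & Andrews, 2005; Ibragimov & Jentzen, 2026), but are much deeper tools.

Our aim is to prove the theorem of Xu et al. (2015) directly, using only the chain rule, Taylor's formula and compactness. The main points are the following:

- For bounded weights and activation functions with bounded second derivatives on a disc containing the neuron inputs, the descent inequality follows from one induction step. No Lipschitz constant of the gradient is computed, and no segment in weight space is used.
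- Weak convergence and, for a finite or countable stationary set, strong convergence then take one paragraph each. Every learning rate for which the original argument is valid is covered.
- Examples show why the learning rate bound and the bound on the derivatives must be read as we read them.

What we offer is a shorter route, and its ingredients are classical. Layerwise expansions with explicit constants occur in Wu et al. (2005) and Zhang et al. (2009). The closest general scheme is that of Roulet and Harchaoui (2020), who propagate smoothness constants along a chain of computations. We propagate the Taylor remainder instead, in the spirit of Whitney (1934). When the error is smooth near a compact convex set containing the iterates, the descent inequality there is just Taylor's formula, and we claim no novelty for it. The last step of our proof is a radial form of Ostrowski's argument (see also Moré & Sorensen, 1983; Bauschke, Dao, & Moursi, 2015), and the countable case also follows from his theorem.

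Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 contains the theorem and its proof. The examples are in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The symbols $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ stand for the conjugate, the transpose and the conjugate transpose. Norms of vectors and weight matrices are Euclidean. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and write $D\varphi$ for the real derivative of a map $\varphi$.

### 2.2. Wirtinger calculus

Let $E$ be a real-valued function of $\mathbf w\in\mathbb C^m$, differentiable in the real sense. Its Wirtinger gradient (Brandwood, 1983) is

$$\mathbf G=\nabla_{\mathbf w^*}E=\tfrac12\left(\nabla_{\operatorname{Re}\mathbf w}E+i\,\nabla_{\operatorname{Im}\mathbf w}E\right).$$

Separating real and imaginary parts gives

$$DE(\mathbf w)\mathbf h=2\operatorname{Re}\left(\mathbf G(\mathbf w)^H\mathbf h\right). \tag{1}$$

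### 2.3. Taylor's formula

Let $\varphi$ be a $C^2$ map whose first and second derivatives have operator norm at most $C$ on an open convex set. For any two points $a,b$ of that set,

$$\|\varphi(b)-\varphi(a)\|\le C\|b-a\|,\qquad \|\varphi(b)-\varphi(a)-D\varphi(a)(b-a)\|\le \tfrac C2\|b-a\|^2. \tag{2}$$

## 3. Learning algorithm for the augmented CVNN

The network has $M$ inputs, $N$ hidden nodes and one output. Its weight vector $\mathbf w$ collects $\mathbf w_0\in\mathbb C^N$ and $\mathbf U,\mathbf V\in\mathbb C^{N\times M}$. For training samples $(\mathbf z_j,d_j)\in\mathbb C^M\times\mathbb C$, $1\le j\le J$, put

$$\mathbf s_j=\mathbf U\mathbf z_j+\mathbf V\mathbf z_j^*,\qquad p_j=\mathbf w_0^Tg(\mathbf s_j),\qquad E(\mathbf w)=\sum_{j=1}^J|f(p_j)-d_j|^2, \tag{3}$$

where the activation functions $f$ and $g$ act entrywise. We call the numbers $p_j$ and the entries of the vectors $\mathbf s_j$ the *neuron inputs*. Given $\mathbf w^0$ and a learning rate $\eta>0$, the algorithm is

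$$\mathbf w^{k+1}=\mathbf w^k+\Delta\mathbf w^k,\qquad \Delta\mathbf w^k=-\eta\,\mathbf G(\mathbf w^k). \tag{4}$$

By the chain rule, $\mathbf G$ is a polynomial in the weights, the values of $f,f',g,g'$ at the neuron inputs, and the conjugates of these quantities. Hence it is continuous. Its explicit form will not be needed.

## 4. Convergence analysis

Let $\mathbb D=\{z\in\mathbb C:|z|<R\}$. The assumptions of Xu et al. (2015) are as follows.

**(A1)** The norms of $\mathbf w_0^k$, $\mathbf U^k$ and $\mathbf V^k$ are at most $c_1$ for all $k$.

**(A2)** The neuron inputs of all iterates lie in $\mathbb D$, and $f,g$ are analytic in $\mathbb D$ and continuous on its closure.

**(A3)** The iterates lie in a compact set $\Phi$ for which $\Phi_0=\{\mathbf w\in\Phi:\mathbf G(\mathbf w)=\mathbf 0\}$ is finite.

To construct the constant $L$ in their learning rate bound, they also use:

**(B)** The derivatives $f''$ and $g''$, and hence $f'$ and $g'$, are bounded on $\mathbb D$.

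**Remark 4.1.** Condition (B) appears in their Eq. (26), except for the bound on $g''$, which is used tacitly in their Eq. (34). It is automatic if $f$ and $g$ are analytic near the closed disc. It also holds, after decreasing $R$, if the neuron inputs stay a positive distance from the boundary. It does not follow from (A2) in general (Example 5.2), so we list it separately. Assumption (A3) presupposes that $\mathbf G$ is defined on $\Phi$. On the circle $|z|=R$, the values of $f'$ and $g'$ mean limits from inside, which exist under (B).

Let $W$ be the set of all weights that satisfy the bounds in (A1) and whose neuron inputs lie in $\mathbb D$. Under (A1) and (A2), every iterate belongs to $W$.

**Lemma 4.2.** *Let $f$ and $g$ be analytic in $\mathbb D$ and satisfy* (B). *There is a constant $L>0$, depending only on $c_1$, $R$, $N$, $f$, $g$ and the samples, such that*

$$E(\mathbf w+\mathbf h)\le E(\mathbf w)+2\operatorname{Re}\left(\mathbf G(\mathbf w)^H\mathbf h\right)+L\|\mathbf h\|^2 \tag{5}$$

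*whenever $\mathbf w$ and $\mathbf w+\mathbf h$ belong to $W$.*

**Proof.** With $\mathbf s=(\mathbf s_j)_j$ and $\mathbf p=(p_j)_j$, the error is computed in five stages,

$$\mathbf w\mapsto(\mathbf w_0,\mathbf s)\mapsto(\mathbf w_0,g(\mathbf s))\mapsto\mathbf p\mapsto f(\mathbf p)\mapsto E.$$

The first, third and fifth are real polynomial maps whose inputs are bounded on $W$, and we consider them on large balls. We consider the second on $\mathbb C^N\times\mathbb D^{NJ}$ and the fourth on $\mathbb D^J$. Thus each stage satisfies (2) on a convex set that contains its input for every weight in $W$.

For a quantity $a$ in this chain, put $\Delta a=a(\mathbf w+\mathbf h)-a(\mathbf w)$ and $\mathrm da=Da(\mathbf w)\mathbf h$. We claim that, uniformly for $\mathbf w,\mathbf w+\mathbf h\in W$,

$$\Delta a=O(\|\mathbf h\|),\qquad \Delta a-\mathrm da=O(\|\mathbf h\|^2). \tag{6}$$

This is trivial for $a=\mathbf w$. Suppose that it holds for $a$, and let $b=\varphi(a)$ be the next quantity. The chain rule gives $\mathrm db=D\varphi(a)\,\mathrm da$, so (2) yields

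$$\Delta b=O(\|\Delta a\|),\qquad \Delta b-\mathrm db=D\varphi(a)(\Delta a-\mathrm da)+O(\|\Delta a\|^2).$$

Since $D\varphi$ is bounded, (6) holds for $b$. It therefore holds for $E$, and (5) follows from (1). □

**Theorem 4.3.** *Let $\{\mathbf w^k\}$ be generated by* (4), *let* (A1) *and* (A2) *hold, and suppose that*

$$0<\eta<2/L.$$

*Here $L$ is the constant of Lemma 4.2 if* (B) *holds or, more generally, any positive constant for which* (5) *holds with $\mathbf w=\mathbf w^k$ and $\mathbf h=\Delta\mathbf w^k$ for all $k$. Then $E(\mathbf w^k)$ is nonincreasing and*

$$\lim_{k\to\infty}\|\nabla_{\mathbf w^*}E(\mathbf w^k)\|=0\qquad\text{(weak convergence)}. \tag{7}$$

*If* (A3) *also holds, even with "finite" replaced by "at most countable", there is $\mathbf w^\star\in\Phi_0$ such that*

$$\lim_{k\to\infty}\mathbf w^k=\mathbf w^\star\qquad\text{(strong convergence)}. \tag{8}$$

**Proof.** Substituting (4) into (5) gives

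$$E(\mathbf w^k)-E(\mathbf w^{k+1})\ge\eta(2-\eta L)\|\mathbf G(\mathbf w^k)\|^2.$$

The nonnegative sequence $E(\mathbf w^k)$ is therefore nonincreasing, and so converges. The left side thus tends to zero, which proves (7).

Now assume (A3). By (7), $\Delta\mathbf w^k\to\mathbf 0$ and, since $\mathbf G$ is continuous, every cluster point of the iterates lies in $\Phi_0$. Let $\mathbf w^\star$ be a cluster point and put $\rho=\limsup_k\|\mathbf w^k-\mathbf w^\star\|$. If $0<r<\rho$, then

$$\|\mathbf w^k-\mathbf w^\star\|\le r<\|\mathbf w^{k+1}-\mathbf w^\star\|$$

for infinitely many $k$. These $\mathbf w^k$ lie within $\|\Delta\mathbf w^k\|$ of the sphere of radius $r$ about $\mathbf w^\star$, so they have a cluster point on that sphere. Hence $\Phi_0$ meets the sphere of every radius $r\in(0,\rho)$. Since $\Phi_0$ is at most countable, $\rho=0$, which is (8). □

**Remark 4.4.** No learning rate covered by the original argument is lost. Xu et al. (2015) state their Lipschitz estimate for consecutive iterates, but their Eq. (37) uses it in the form

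$$\|\mathbf G(\mathbf w^k+t\Delta\mathbf w^k)-\mathbf G(\mathbf w^k)\|\le Lt\|\Delta\mathbf w^k\|,\qquad 0\le t\le1, \tag{9}$$

with $E$ differentiable along the segment. Every such $L$ is admissible in Theorem 4.3, whether or not (B) holds. Indeed, by (1) and (9), the derivative of $t\mapsto E(\mathbf w^k+t\Delta\mathbf w^k)$ is at most

$$2\operatorname{Re}\left(\mathbf G(\mathbf w^k)^H\Delta\mathbf w^k\right)+2Lt\|\Delta\mathbf w^k\|^2,$$

and integration over $[0,1]$ gives (5). Their construction yields no numerical value of $L$, since the constant $L_2$ in their Eq. (34) is unspecified. Lemma 4.2 likewise proves existence, and does so even if the segments leave the domain of $E$.

## 5. Examples

The examples concern the hypotheses and are not part of the proof. In all of them $M=N=J=1$. In the first two, $z_1=0$, $g=\exp$ and $U^0=V^0=0$. Then only the output weight $\zeta=w_0$ moves, $p_1=\zeta$, and the gradient reduces to

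$$G(\zeta)=(f(\zeta)-d_1)\,f'(\zeta)^*.$$

**Example 5.1** (A Lipschitz bound for consecutive iterates is not enough). Take $f(z)=z^4$, $d_1=i$, $\eta=1/4$ and $\zeta^0=1$. If $\zeta^4=1$, then $G(\zeta)=4(1-i)\zeta$, and (4) sends $\zeta$ to $i\zeta$. The iterates cycle through $1,i,-1,-i$, so (A1), (A2) and (B) hold with $c_1=1$ and $R=2$.

Consecutive iterates satisfy the Lipschitz inequality with $L=4\sqrt2$, and $\eta L=\sqrt2<2$. Yet $|G(\zeta^k)|=4\sqrt2$ for all $k$. Thus the $L$ of the original theorem cannot be an arbitrary constant satisfying their Eq. (23). A stronger property, such as (5) or (9), is needed.

**Example 5.2** (Without (B), no uniform threshold need exist). Take $c_1=R=1$, $d_1=-2$ and $f(z)=(1-z)\cos\log(1-z)$, with the principal logarithm. The cosine factor is bounded on $\mathbb D$, so $f$ extends continuously to the closed disc. For $0<x<1$ and $\theta=\log(1-x)$,

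$$G(x)=\big(2+(1-x)\cos\theta\big)(\sin\theta-\cos\theta).$$

The first factor exceeds $1$, and the second oscillates between $\pm\sqrt2$ as $x\to1$. Hence there are $x<x'<1$, arbitrarily close to $1$, with $G(x)=-1$ and $G(x')=1$. For $\eta=x'-x$ and $\zeta^0=x$, the iterates alternate between $x$ and $x'$.

So (7) fails for arbitrarily small learning rates, although (A1) and (A2) hold with the same $c_1$, $R$, $f$, $g$ and sample.

**Example 5.3** (The error can be singular between points of $W$). Take $z_1=1$, $g(z)=z$, $f(z)=1/(2z-3)$, $R=1$ and $c_1=12$, so that (B) holds. The weights $(w_0,U,V)=(12,0,0)$ and $(0,\tfrac12,0)$ belong to $W$. At their midpoint $p_1=3/2$, which is the pole of $f$. No argument along this segment is possible, whereas Lemma 4.2 applies to its endpoints.

## 6. Conclusions

For bounded weights and analytic activation functions with bounded second derivatives on a disc containing the neuron inputs, one induction along the forward pass gives the descent inequality. For $0<\eta<2/L$ this implies weak convergence, and a radial argument gives strong convergence when the stationary set $\Phi_0$ is at most countable. The induction uses only that each stage has bounded first and second real derivatives on a convex set containing its inputs. It therefore applies unchanged to deeper networks and to non-analytic activation functions with that property.
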